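# Limits of Identification of MIMO Wiener Systems With Undamped Modes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many semisimple poles on the unit circle can be allowed in the nonparametric identification of a multi-input and multi-output (MIMO) Wiener system with i.i.d. Gaussian input and known orders. The unknown nonlinearity is uniformly continuous and varies by a fixed amount on every segment of a fixed length. For the class of such systems with $n$ internal channels and at most $d$ unit-circle poles, all other poles being stable, the linear subsystem can be consistently estimated if and only if $n\le3$, or $d\le4$, or $(n,d)=(4,5)$. At $(5,5)$, two given linear subsystems cannot be consistently told apart, even without noise. At $(4,6)$, estimation fails at a low signal-to-noise ratio, even with known poles.**

***Index Terms*—MIMO Wiener system, marginal stability, lower bound, strong consistency, Diophantine approximation.**

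## I. Introduction

In a Wiener system a linear plant is seen through an unknown static nonlinearity. Mu and Chen [1] proved that both parts of a MIMO Wiener system can be estimated with probability one from Gaussian input, without parameterizing or inverting the nonlinearity. They require a stable plant, which excludes integrators and lossless oscillators. The subspace method of [2] and the non-Gaussian theory of [3] also concern stable plants.

The closest results without stability come from econometrics. Kernel regression on a null recurrent regressor is treated in [4], and an unknown integrable function of one integrated index in [5]. Both need the argument of the unknown function to keep returning to a bounded set. This fails once the argument diffuses in three directions.

In this note we find how far stability can be relaxed, including in the transient regime. We assume that the unit-circle poles are semisimple, and that the nonlinearity is uniformly continuous and uniformly nonconstant along segments. The table shows whether a consistent estimator of the linear subsystem exists for the whole class with $n$ channels and at most $d$ such poles.

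| | $d\le4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|
| $n\le3$ | yes | yes | yes |
| $n=4$ | yes | yes | no |
| $n\ge5$ | yes | no | no |

The proofs compare the number of near self-intersections of the internal signal up to time $K$ with the cost, of order $\log K$, of searching over linear models. In the positive cases the intersections outgrow this cost. In the example at $(5,5)$ they are finite in number. In the example at $(4,6)$ their expected total number is infinite, but only $O(\log K)$ occur by time $K$.

Several ideas are borrowed. Comparing observations with nearly equal index values appears in [6]. The special role of dimension four for random walk intersections is classical [7]. Our random nonlinearity is a smooth version of a random scenery [8], and the truncated second moment method is standard [9]. The random walk results do not yield the table: a random walk has many short loops in every dimension, whereas here rotation removes them and the arithmetic of the frequencies enters the count.

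Section II describes the system and Section III the algorithm. Strong consistency is proved in Section IV. The counterexamples are given in Sections V and VI, and a conclusion in Section VII. Two technical proofs are placed in the Appendix.

## II. System: Conditions and Identifiability

As in [1], consider

$$A(z)v_k=B(z)u_k,\qquad z_k=f(v_k)+\varepsilon_k,\quad k\ge1, \tag{1}$$

where $A(z)=I+A_1z+\dots+A_pz^p$ and $B(z)=B_1z+\dots+B_qz^q$ are polynomials in the backward shift. Here $u_k\in\mathbb R^m$, $v_k\in\mathbb R^n$, $f:\mathbb R^n\to\mathbb R^n$, and $m,n,p,q$ are known. The system starts at rest, so $v_k=\sum_{i=1}^kH_iu_{k-i}$ with $H(z)=A^{-1}(z)B(z)=\sum_iH_iz^i$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on the system, but not on time indices.

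**A1:** The $u_k$, $k\ge0$, are i.i.d. $\mathcal N(0,I)$. The $\varepsilon_k$ are i.i.d. and independent of the input.

**A2:** $A(z)$ and $B(z)$ are left coprime and $[A_p,B_q]$ has full row rank. There is a minimal realization $H_i=CF^{i-1}G$ with $F=\operatorname{diag}(U,S)$, where $U$ is orthogonal and $S$ has spectral radius less than one.

**A3:** $f$ is uniformly continuous.

**A4:** There are $L_0,c_0>0$ such that the image under $f$ of every segment of length $L_0$ has diameter at least $c_0$.

Condition A2 is H2 of [1] with semisimple unit-circle poles allowed. Condition A4 replaces H5 of [1], the nonsingularity of $Ef(v)v^T$ under the stationary law, which no longer exists. Conditions A3 and A4 hold for all bi-Lipschitz maps, and for bounded maps such as $(\cos v_1,\dots,\cos v_n)$. In the stable case, neither these conditions on $f$ nor those of [1] imply the other.

Let $\mathcal S(n,d)$ be the class of systems satisfying A1–A4, with any $m,p,q$, in which $U$ has size at most $d$. Partition $C=[C_u,C_s]$ in accordance with $F$. Put $\nu=\operatorname{rank}C_u$, and let $r$ be the number of distinct conjugate pairs of nonreal eigenvalues of $U$. Then

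$$\nu\le\min(n,d),\qquad r\le d/2. \tag{2}$$

The data do not change when $(A,B,f)$ is replaced by $(PAP^{-1},PB,f\circ P^{-1})$. To remove this ambiguity, put $s=q+np$ and $\mathcal H=[H_1,\dots,H_s]$. Let $\Pi$ be the orthogonal projector onto the row space of $\mathcal H$.

*Lemma 1:* Assume A2 holds. Then $\mathcal H$ has rank $n$, and $\Pi$ determines $(A,B)$ up to $P$. The coefficients of $A^{-1}(z)$ are bounded.

*Proof:* Let $\Gamma=(H_{q-j+l})_{1\le j\le p,\,1\le l\le np}$, with $H_i=0$ for $i\le0$. Lemma 2 of [1] states that $\Gamma$ has full row rank if $A$ is stable and the coprimeness and rank conditions in A2 hold. Apply it to $A(\rho z),B(\rho z)$ with small $\rho>0$. This substitution only rescales rows and columns, so $\Gamma$ has full row rank here too. Hence so does $\mathcal H$.

The identities $[A_1,\dots,A_p]\Gamma=-[H_{q+1},\dots,H_s]$ and $B=AH$ express $(A,B)$ as a continuous function of $\mathcal H$. The projector determines $\mathcal H$ up to a left factor $P$.

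Finally, coprimeness gives polynomial matrices with $AX+BY=I$. Thus $A^{-1}=X+HY$, and the $H_i$ are bounded. ∎

We call an estimator *consistent* on a class if it converges to $\Pi$ in probability for every system in the class. The estimator may use $m,n,p,q$.

## III. Identification Algorithm

Given the data up to time $K\ge3$, set

$$h_K=(\log K)^{-1/(16n)},\qquad N_K=\lceil(\log K)^{3/2}\rceil,\qquad \psi(x)=1-e^{-|x|^2/2}.$$

Let $\Theta_K$ consist of all arrays $\theta=(A_1,\dots,A_p,B_1,\dots,B_q)$ with entries in $K^{-3}\mathbb Z\cap[-K,K]$. Its cardinality is $K^{O(1)}$. For each $\theta\in\Theta_K$ proceed as follows.

1. Compute from the input the internal signal $v_k^\theta$ of the model $\theta$.
2. Scan the times $k=s,2s,\dots\le K$. If an earlier scanned time $j$ is still unpaired and $|v_k^\theta-v_j^\theta|\le h_K$, pair $k$ with the earliest such $j$.
3. Let $J_K(\theta)$ be the average of $\psi(z_k-z_j)$ over the first $N_K$ pairs. Set $J_K(\theta)=\infty$ if there are fewer pairs.

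Let $\hat\theta_K$ minimize $J_K$, with ties broken in a fixed order. The estimate $\hat\Pi_K$ is the projector associated with $\hat\theta_K$. The algorithm is not recursive. It uses no knowledge of $d$ or of the noise law.

## IV. Consistency of Estimates for the Linear Subsystem

We first show that the true system produces enough pairs.

Let $\tau$ be an even multiple of $s$ that is at least the state dimension. Let $X_k=(X_k^u,X_k^s)$ be the state at time $\tau k$, and put $Y_k=CX_k=v_{\tau k}$. Then

$$X_k=\Phi X_{k-1}+\zeta_k,\qquad \Phi=\operatorname{diag}(V,S^\tau),\quad V=U^\tau,$$

where the $\zeta_k$ are i.i.d. Gaussian with positive definite covariance.

If $\nu<3$, append $3-\nu$ independent scalar Gaussian random walks to both $X$ and $Y$. This can only increase $|Y_k-Y_j|$. We may therefore assume $\nu\ge3$, with $Y_k$ of dimension $n'\le n+3$, and $n'=n$ if nothing was appended.

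The eigenvalues of $V$ lie among $1$ and $e^{\pm2\pi\mathrm i\alpha_i}$, $i\le r$. Put $\delta(\ell)=\max_i\langle\ell\alpha_i\rangle$, with $\delta=0$ if $r=0$. Then $\|V^\ell-I\|\le2\pi\delta(\ell)$.

*Lemma 2:* Assume A1 and A2 hold. Let $\Lambda\subset\{1,\dots,W\}$ be nonempty, with $\delta\le1/(4\pi)$ on $\Lambda$. Define

$$\sigma=W\sum_{\ell\in\Lambda}\ell^{-\nu/2},\qquad \beta=\max_{\ell\in\Lambda}\sum_{\ell'\in\Lambda}(1+|\ell-\ell'|)^{1-\nu/2}.$$

Suppose that at time $a$

$$\delta(\ell)^2(|X_a|^2+W)\le\ell\ \ (\ell\in\Lambda),\qquad \|S^{\tau i}\|\,|X_a|\le1\ \ (i\ge W). \tag{3}$$

Let $0<h\le1$. Given the past up to $a$, the probability that $|Y_{j+\ell}-Y_j|\le h$ for some $j\in(a+W,a+2W]$ and $\ell\in\Lambda$ is $\gtrsim h^{2n'}\sigma/(\sigma+\beta)$.

The proof is given in the Appendix. We call $(a,a+4W]$ a *window*, and call it successful if this event occurs.

*Lemma 3:* Assume A1 and A2 hold, and either $\nu\le3$, or $\nu=4$ and $r\le2$. Almost surely, for all large $K$, there are $2N_K$ disjoint pairs $j<k\le K$ of positive multiples of $s$ with $|v_k-v_j|\le h_K/2$.

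*Proof:* Put $h=h_K/2$ and $\chi=(\log K)^{1/8}$. Let $Q$ be the largest power of two not exceeding $K^{1/(4r+24)}$. We construct disjoint deterministic windows in $(0,K/\tau]$ such that

$$\sum_{\text{windows}}h^{2n'}\frac{\sigma}{\sigma+\beta}\gtrsim(\log K)^{7/4}. \tag{4}$$

Each window will have a scale $T\le K$ with

$$Q\le W\le T,\quad a\le4T,\quad \delta(\ell)\le1/Q\ \text{ and }\ \chi T\delta(\ell)^2\le\ell\ \text{ on }\Lambda. \tag{5}$$

The sequence $V^{-a}X_a^u$ has independent Gaussian increments with bounded covariances, and $X_a^s$ has bounded covariance. The law of the iterated logarithm gives $|X_a|^2=O(a\log\log a)$ a.s. Hence (5) implies that, a.s. for all large $K$, every window satisfies (3).

*Case 1: $\nu=3$.* Let $\mathcal B=\{\ell\ge0:\delta(\ell)\le1/Q\}$ and $b(N)=\#(\mathcal B\cap[0,N])$. Partition the torus into cubes of side $1/Q$. Taking differences of those $\ell\le N$ for which $\ell\alpha$ lies in the fullest cube gives $b(N)\ge NQ^{-r}$. Likewise, $[-1/Q,1/Q]^r$ is a union of $2^r$ such cubes, so any interval of length $N$ contains at most $2^rb(N)$ elements of $\mathcal B$.

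Let $W$ maximize $b(N)N^{-3/4}$ over powers of two $N\le Q^{4r+4}$. The maximum is at least $Q$, so $W\ge(Q/2)^4$. Take $\Lambda=\mathcal B\cap(W/2,W]$. Maximality gives $\#\Lambda\ge(1-2^{-3/4})b(W)$ and

$$\beta\lesssim\sum_{N=2^i\le W}b(N)N^{-1/2}\lesssim b(W)W^{-1/2}\lesssim\sigma.$$

Use $Q$ consecutive windows starting at zero, with $T=QW$. Then (5) holds, and the sum in (4) is $\gtrsim Qh^{2n'}$.

*Case 2: $\nu=4$ and $\delta(\ell_0)\le Q^{-2}$ for some $1\le\ell_0\le Q$.* Take $\Lambda=\{\ell_0\}$, $W=Q^2$, $T=Q^3$, and $Q$ consecutive windows starting at zero. Here $\sigma\ge1=\beta$, so (4) and (5) hold.

*Case 3: $\nu=4$ and there is no such $\ell_0$.* For each power of two $T\in[Q^6,Q^{22}]$, put

$$W=T/Q^5,\qquad \Lambda_T=\{1\le\ell\le W:\chi T\delta(\ell)^2\le\ell\}.$$

If $\Lambda_T$ is nonempty, divide $(T,2T]$ into $Q^5/4$ windows. They satisfy (5).

The difference of two elements of $\Lambda_T$ has $\delta\le2Q^{-5/2}\le Q^{-2}$. Distinct elements are therefore more than $Q$ apart, and $\beta\le1+2(1+\log W)/Q\le2$. It follows that

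$$\sum_{\text{windows}}\frac{\sigma}{\sigma+\beta}\gtrsim\min(Q^5,\Xi),\qquad \Xi=\sum_TT\sum_{\ell\in\Lambda_T}\ell^{-2}.$$

Let $M\in[Q^4,Q^5]$ be a power of two, and let $1\le\ell\le Q^{12}$ satisfy $\delta(\ell)\le1/M$. The power of two $T\in(\ell M^2/(2\chi),\ell M^2/\chi]$ lies in $[Q^6,Q^{22}]$, and $\ell\in\Lambda_T$. For fixed $\ell$, different $M$ give different $T$.

Since $r\le2$, the argument of Case 1 gives at least $N/M^2-1$ such $\ell$ in $[1,N]$, for $N\le Q^{12}$. This is at least $N/(2M^2)$ when $N\ge Q^{11}$. By partial summation,

$$\Xi\ge\sum_M\frac{M^2}{2\chi}\sum_{\substack{1\le\ell\le Q^{12}\\ \delta(\ell)\le1/M}}\frac1\ell\ \ge\ \sum_M\frac{M^2}{2\chi}\int_{Q^{11}}^{Q^{12}}\frac{dN}{2M^2N}\ \ge\ \frac{(\log Q)^2}{4\chi}.$$

As $n'=n$ and $h^{2n}\asymp1/\chi$, this proves (4).

To finish, mark a window if it is successful or if (3) fails at its start. By Lemma 2 and (4), the number of marks stochastically dominates a sum of independent Bernoulli variables with mean $\mu_K\gtrsim(\log K)^{7/4}$. It is below $\mu_K/2$ with probability at most $e^{-\mu_K/8}$, which is summable in $K$. Almost surely all marks are successes for large $K$, and different windows give disjoint pairs. ∎

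*Theorem 1:* Assume A1–A4 hold, and either $\nu\le3$, or $\nu=4$ and $r\le2$. Then $\hat\Pi_K\to\Pi$ a.s.

*Proof:* Let $\varphi$ be the characteristic function of the noise, and put $\Psi(x)=E\psi(x+\varepsilon_1-\varepsilon_2)$. With $t\sim\mathcal N(0,I)$,

$$\Psi(x)-\Psi(0)=E\big[(1-\cos t^Tx)\,|\varphi(t)|^2\big].$$

This function is continuous and positive for $x\ne0$. By the Riemann–Lebesgue lemma it has a positive limit at infinity. It is therefore bounded away from zero outside each neighborhood of the origin.

Given the input, the pairs are fixed and disjoint, so the terms of $J_K(\theta)$ are independent. Hoeffding's inequality and a union bound over $\Theta_K$ show that, a.s. and uniformly over models with finite score,

$$J_K(\theta)=\frac1{N_K}\sum_{\text{pairs}}\Psi\big(f(v_k)-f(v_j)\big)+o(1). \tag{6}$$

*Models far from the truth.* Let $\Pi_\theta$ be the projector of $\theta$, and put $\Delta(\theta)=\|\mathcal H(I-\Pi_\theta)\|$. Fix $\Delta_0>0$ and suppose $\Delta(\theta)\ge\Delta_0$.

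For a scanned time $k$, stack $u_{k-1},\dots,u_{k-s}$ into $\bar u_k$. Let $\mathcal G_k$ be generated by $\Pi_\theta\bar u_k$ and the $u_i$ with $i<k-s$. These $\sigma$-algebras increase. The decision to pair $k$, its partner $j$, and $v_j$ are all $\mathcal G_k$-measurable.

The vector $v_k$ is the sum of a $\mathcal G_k$-measurable vector and $\mathcal H(I-\Pi_\theta)\bar u_k$, which is independent of $\mathcal G_k$. Condition further on all principal components of the latter except the largest. Then $v_k=y+\Delta(\theta)\xi w$, with $y$ fixed, $|w|=1$ and $\xi\sim\mathcal N(0,1)$.

By A4, some $t_0\in[0,L_0]$ satisfies $|f(y+t_0w)-f(v_j)|\ge c_0/2$. By A3, the bound $c_0/4$ holds on an interval of fixed length around $t_0$. Since $\Delta_0\le\Delta(\theta)\le\|\mathcal H\|$, this interval has probability bounded below. Thus, whenever $k$ is paired with $j$,

$$E\big[\Psi(f(v_k)-f(v_j))\mid\mathcal G_k\big]\ge\Psi(0)+\gamma,$$

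where $\gamma>0$ does not depend on $\theta,k,K$.

Apply Azuma's inequality at the successive pairing times, assigning the value $1$ to missing pairs. The probability that $\theta$ has finite score and the average in (6) is below $\Psi(0)+\gamma/2$ is at most $e^{-\gamma^2N_K/8}$. This is summable after multiplication by $\#\Theta_K$. Hence, a.s. for all large $K$,

$$J_K(\theta)\ge\Psi(0)+\gamma/3\quad\text{whenever }\Delta(\theta)\ge\Delta_0. \tag{7}$$

*A model near the truth.* Let $\theta$ be a grid point nearest to the true coefficients, with polynomials $A^\theta,B^\theta$. Then

$$A(z)(v^\theta-v)=(A-A^\theta)(z)v^\theta+(B^\theta-B)(z)u.$$

Put $E_K=\max_{k\le K}|v_k^\theta-v_k|$. Since $\max_{k\le K}(|u_k|+|v_k|)=O(K)$ a.s., Lemma 1 gives $E_K=O(K^{-2}(E_K+K))$. Thus $E_K=O(1/K)$.

The pairs of Lemma 3 are therefore admissible for $\theta$. Step 2 produces a maximal matching, which is at least half as large as any matching, so $J_K(\theta)$ is finite. Its pairs satisfy $|v_k-v_j|\le2h_K$. By A3 and (6), $J_K(\theta)\to\Psi(0)$.

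With (7), this gives $\Delta(\hat\theta_K)\to0$ a.s. Since $\operatorname{rank}\hat\Pi_K\le n=\operatorname{rank}\mathcal H$, it follows that $\hat\Pi_K\to\Pi$. ∎

*Remark 1:* If $\nu\ge3$, then $P(|v_k-y|\le1)=O(k^{-3/2})$, so each ball is visited finitely often. Under nondegenerate Gaussian noise, adding a smooth bump at $y$ to $f$ preserves A3 and A4 and gives an equivalent law for the data. Thus $f(y)$ cannot be consistently estimated. In the transient cases of Theorem 1, the linear subsystem is recovered although no value of the nonlinearity can be.

## V. An Example With Five Undamped Modes

Both counterexamples use the following random nonlinearity.

*Lemma 4:* For each $n$ there is $L>0$ such that, for every $\eta>0$, there is a random smooth map $f:\mathbb R^n\to[-\eta,\eta]^n$ with these properties.

1. Every realization has bounded derivatives of each order and satisfies A3 and A4.
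2. The law of $f(y)$ does not depend on $y$.
3. $f(y)$ is independent of $\{f(y'):|y'-y|>L\}$.

*Proof:* Let $\phi$ be smooth, equal to one on $[-\frac12,\frac12]^n$, and supported in $(-1,1)^n$. With i.i.d. phases $\xi_{w,i}$ uniform on $[0,2\pi]$, set

$$f_i(y)=\eta\sin\Big(y_i+\sum_{w\in\mathbb Z^n}\phi(y/M-w)\,\xi_{w,i}\Big). \tag{8}$$

Choose $M$ so large that the gradient of the sum has norm at most $1/(2\sqrt n)$. Every unit vector has a coordinate of modulus at least $1/\sqrt n$. Along any line, the argument of some sine is therefore monotone with speed at least $1/(2\sqrt n)$. This gives A4, and the rest of property 1 is clear.

At each $y$, some $\phi(y/M-w)$ equals one. The $n$ arguments are thus independent and uniform modulo $2\pi$. Points more than $L=2M\sqrt n$ apart involve disjoint sets of phases. ∎

Let $\mathcal F_\eta$ be the set of maps (8). Call $1\le j<k$ a *near return* if $|v_k-v_j|\le L$. Let $\mathcal T$ be the set of times that belong to some near return. It depends only on the input and the linear subsystem.

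Suppose $f$ is drawn as in Lemma 4, independently of the input and noise. Given the whole input, the $z_k$ with $k\notin\mathcal T$ are then i.i.d. and independent of the other observations. Their law does not depend on the linear subsystem.

Identify $\mathbb R^2$ with $\mathbb C$, and put $\lambda_i=e^{2\pi\mathrm i\alpha_i}$. For $n\ge5$, consider

$$A(z)=\operatorname{diag}(1-\lambda_1z,\ 1-\lambda_2z,\ 1-z,\ I_{n-5}),\qquad B(z)=zI_n, \tag{9}$$

where each of the first two entries acts on $\mathbb R^2$. Condition A2 holds, with five unit-circle poles.

*Theorem 2:* There is a set of full measure in $\{0<\alpha_1<\alpha_2<\frac12\}$ with the following property. Take any two distinct points of it, any $\eta>0$, and any noise law, including zero noise. Under A1, no estimator is consistent for both of the corresponding systems (9) and all $f\in\mathcal F_\eta$.

*Proof:* Write $a_i=\langle\ell\alpha_i\rangle$. The real coordinates of $v_{j+\ell}-v_j$ are independent. Those in the $i$th complex channel have variance $\ell+j|\lambda_i^\ell-1|^2$, and the fifth has variance $\ell$. Using $x+y\ge x^{0.45}y^{0.55}$,

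$$\sup_yP(|v_{j+\ell}-v_j-y|\le L)\lesssim\frac{\ell^{-1/2}}{(\ell+ja_1^2)(\ell+ja_2^2)}\le j^{-1.1}\ell^{-1.4}(a_1a_2)^{-1.1}. \tag{10}$$

Moreover,

$$\int\Big(\sum_\ell\ell^{-1.4}(a_1a_2)^{-1.1}\Big)^{0.8}d\alpha\le\sum_\ell\ell^{-1.12}\Big(\int_0^1\langle x\rangle^{-0.88}dx\Big)^2<\infty.$$

So, for almost every $\alpha$, the bound (10) is summable over $(j,\ell)$ and $\alpha_1$ is irrational. Take two such points. Their poles differ, so their projectors $\Pi,\Pi'$ differ.

Add a constant $t$ to the first coordinate of $u_0$. This shifts the first channel of $v_k-v_j$ by $t(\lambda_1^{k-1}-\lambda_1^{j-1})$, whose modulus tends to infinity with $t$. By (10) and dominated convergence, the expected number of near returns tends to zero for both systems. The shifted input law is equivalent to the original one. Hence the event $\mathcal E$ that neither system has a near return has positive probability under A1.

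Draw $f$ from Lemma 4. Conditionally on $\mathcal E$, the data have the same law under the two systems. By dominated convergence, a consistent estimator would converge in probability under this law both to $\Pi$ and to $\Pi'$. This is impossible. ∎

*Remark 2:* Semisimplicity cannot be removed from Theorem 1, even for $n=1$. Take $(1-z)^3v_k=(z+bz^2)u_k$ with $b>0$. Then $H_i-H_{i-1}\ge i$, so $v_k-v_{k-\ell}$ has standard deviation $\gtrsim\ell k^{3/2}$. Since $\sum_k\sum_{\ell<k}\ell^{-1}k^{-3/2}<\infty$, the proof of Theorem 2 applies to any two values of $b$.

## VI. An Example With Four Channels

Let $\alpha\in(0,\frac12)^3$ and $\omega\in[0,1]$. Take $n=4$, $m=8$, and

$$\begin{aligned}A(z)&=\operatorname{diag}\big(1-2z\operatorname{Re}\lambda_1+z^2,\ \ 1-2z\operatorname{Re}\lambda_2+z^2,\ \ 1-\lambda_3z\big),\\ B(z)&=z\,[\,\cos\omega\,I_4,\ \ \sin\omega\,I_4\,],\end{aligned} \tag{11}$$

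where the last entry of $A$ acts on $\mathbb R^2$. Condition A2 holds, with six unit-circle poles. The law of the process $\{v_k\}$ does not depend on $\omega$.

Every coordinate of $v_k-v_j$ has variance $O(k)$, so a near return $(j,k)$ has probability $\gtrsim k^{-2}$. Their expected number is infinite, and the proof of Theorem 2 does not apply.

*Lemma 5:* For almost every $\alpha$, the system (11) under A1 satisfies

$$\sum_{j\ge1,\,j\ne k}\ \sup_yP(|v_k-v_j-y|\le L)\lesssim1/k. \tag{12}$$

Moreover, there is a nonrandom $M_0<\infty$ such that

$$\sup_k\big(\#(\mathcal T\cap[1,k])-M_0\log k\big)<\infty\quad\text{a.s.} \tag{13}$$

The proof is given in the Appendix.

*Theorem 3:* Assume A1 holds with $\varepsilon_k\sim\mathcal N(0,I)$. For almost every $\alpha$ and all sufficiently small $\eta>0$, no estimator is consistent for all systems (11) with $\omega\in[0,1]$ and $f\in\mathcal F_\eta$, even if it is given $A(z)$.

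*Proof:* Fix $\alpha$ as in Lemma 5, and let $16\eta^2M_0<1/5$. The map $\omega\mapsto\Pi$ is continuous and injective on $[0,1]$. It therefore suffices to exclude a consistent estimator $\hat\omega_K$. We allow it to use the entire input sequence $u$, together with $z_1,\dots,z_K$.

Let $P_\omega$ be the law of these data when $f$ is drawn from Lemma 4. Let $P_*$ be the law under which the $z_k$ are i.i.d. copies of $f(0)+\varepsilon_1$, independent of $u$. The ratio $\mathcal L_\omega=dP_\omega/dP_*$ depends only on $u$ and the $z_k$ with $k\in\mathcal T_\omega$.

Put $\mathcal I=\mathcal T_\omega\cap\mathcal T_{\omega'}\cap[1,K]$. Under $P_*$, the ratios $\mathcal L_\omega$ and $\mathcal L_{\omega'}$ are conditionally independent given $u$ and $(z_k)_{k\in\mathcal I}$. Their conditional means are the likelihood ratios of $(z_k)_{k\in\mathcal I}$ given $u$.

Under each of the three laws, this vector is a mixture of $\mathcal N(b,I)$ with $b\in[-\eta,\eta]^{4\#\mathcal I}$. Two such Gaussian densities satisfy $\int p_b^2/p_{b'}=e^{|b-b'|^2}$. Joint convexity of $x^2/y$ and the Schwarz inequality give

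$$E_*[\mathcal L_\omega\mathcal L_{\omega'}\mid u]\le\exp(16\eta^2\,\#\mathcal I). \tag{14}$$

The internal signals satisfy $v^{\omega'}=\cos(\omega'-\omega)v^\omega+\sin(\omega'-\omega)\tilde v$, where $\tilde v$ is an independent copy of $v^\omega$. Condition on $v^\omega$ and apply (12) to $\tilde v$, covering a ball of radius $L/|\sin(\omega'-\omega)|$ by balls of radius $L$. This yields

$$P(k\in\mathcal T_\omega\cap\mathcal T_{\omega'})\lesssim\frac1k\min\Big(1,\frac1{k|\omega-\omega'|^4}\Big)\le k^{-6/5}|\omega-\omega'|^{-4/5}. \tag{15}$$

By (13), there is $M_1$, independent of $\omega$, such that the input event

$$\mathcal E_\omega=\{\#(\mathcal T_\omega\cap[1,k])\le M_0\log k+M_1\ \text{for all }k\}$$

has probability at least $1/2$. Put $\tilde{\mathcal L}_\omega=\mathcal L_\omega1_{\mathcal E_\omega}$. Splitting according to the largest element of $\mathcal I$, we obtain from (14) and (15)

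$$E_*\tilde{\mathcal L}_\omega\tilde{\mathcal L}_{\omega'}\lesssim1+|\omega-\omega'|^{-4/5}\sum_kk^{16\eta^2M_0-6/5}\lesssim|\omega-\omega'|^{-4/5}, \tag{16}$$

uniformly in $K$.

Now draw $\omega$ uniformly, and divide $[0,1]$ into equal intervals $I_1,\dots,I_N$. By the Schwarz inequality and (16), the probability that $\mathcal E_\omega$ holds and $\hat\omega_K$ lies in the same interval as $\omega$ is

$$\sum_iE_*\Big[1_{\{\hat\omega_K\in I_i\}}\int_{I_i}\tilde{\mathcal L}_\omega\,d\omega\Big]\le\Big(\sum_i\iint_{I_i^2}E_*\tilde{\mathcal L}_\omega\tilde{\mathcal L}_{\omega'}\,d\omega\,d\omega'\Big)^{1/2}\lesssim N^{-1/10}.$$

For a consistent estimator and fixed $N$, this probability has lower limit at least $1/2$ as $K\to\infty$. Taking $N$ large gives a contradiction. ∎

*Corollary 1:* A consistent estimator exists on $\mathcal S(n,d)$ if and only if $n\le3$, or $d\le4$, or $(n,d)=(4,5)$. In these cases the algorithm of Section III is strongly consistent.

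*Proof:* In the listed cases, (2) shows that Theorem 1 applies. Otherwise either $n,d\ge5$, and Theorem 2 applies, or $n=4$ and $d\ge6$, and Theorem 3 applies. ∎

## VII. Conclusion

Under A1–A4, we have found all pairs $(n,d)$ for which the linear subsystem of a MIMO Wiener system can be consistently estimated throughout the class. Four semisimple unit-circle poles can always be allowed, and five in general cannot. With at most three channels, any number can be allowed.

The classification concerns whole classes, and individual systems outside the positive range may still be estimable. We have not obtained a convergence rate or a recursive algorithm. It also remains to decide whether the systems (11) become estimable at a high signal-to-noise ratio.

## Appendix

*Proof of Lemma 2:* All probabilities are conditional on the past up to $a$. Let $Z$ count the successful pairs $(j,\ell)$.

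*First moment.* Given $X_j$, the difference $X_{j+\ell}-X_j$ is Gaussian with mean $x=(\Phi^\ell-I)X_j$ and covariance $\Omega_\ell\asymp\operatorname{diag}(\ell I,I)$. Hence

$$x^T\Omega_\ell^{-1}x\lesssim\delta(\ell)^2|X_j^u|^2/\ell+|X_j^s|^2.$$

The right side has bounded expectation by (3).

By Lemma 1, $C$ has full row rank. Thus $C\Omega_\ell C^T$ is bounded below and has determinant $O(\ell^\nu)$. Also $(Cx)^T(C\Omega_\ell C^T)^{-1}Cx\le x^T\Omega_\ell^{-1}x$. The Gaussian density formula and Jensen's inequality give $P(|Y_{j+\ell}-Y_j|\le h)\gtrsim h^{n'}\ell^{-\nu/2}$. Therefore $EZ\gtrsim h^{n'}\sigma$.

*Second moment.* Choose a $\nu\times n'$ matrix $O$ such that $\bar C=OC_u$ has orthonormal rows. For a small fixed $\kappa>0$, write $\zeta_i$ as $(\kappa\xi_i,0)$ plus an independent Gaussian remainder, with $\xi_i$ standard Gaussian. Condition on the remainders.

For $I=(j,j+\ell]$, the vector $D=O(Y_{j+\ell}-Y_j)/\kappa$ is a constant plus $\sum_ig_i\xi_i$. Here $g_i=\bar CV^{j+\ell-i}$ on $I$, and $\|g_i\|\le\|V^\ell-I\|\le\frac12$ off $I$. In particular, a single pair succeeds with probability $O(\ell^{-\nu/2})$.

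Take another interval $I'\ne I$ of length $\ell'\ge\ell$, with corresponding $D'$ and $g_i'$. Put $t=\#(I'\setminus I)\ge1$. The vectors

$$\ell^{-1/2}\sum_{i\in I}g_i\xi_i,\qquad t^{-1/2}\sum_{i\in I'\setminus I}g_i'\xi_i$$

are independent and standard Gaussian. The regression matrix of $(D,D')$ on them is

$$\begin{pmatrix}I_\nu&E_1\\E_2&I_\nu\end{pmatrix}\operatorname{diag}(\sqrt\ell\,I_\nu,\sqrt t\,I_\nu),\qquad\|E_1\|\le\tfrac12,\quad\|E_2\|\le1.$$

Its determinant has modulus at least $2^{-\nu}(\ell t)^{\nu/2}$, and the residual is independent of the regressors. Both pairs therefore succeed with probability $O((\ell t)^{-\nu/2})$.

Fix $I$ and $\ell'$. At most $W$ intervals $I'$ are disjoint from $I$, and they have $t=\ell'$. At most $\ell'-\ell+1$ contain $I$, and they have $t=\ell'-\ell$. Among the rest, each value $t>\ell'-\ell$ occurs at most twice. Since $\nu\ge3$,

$$\sum_{I'}t^{-\nu/2}\lesssim W\ell'^{-\nu/2}+(1+\ell'-\ell)^{1-\nu/2}.$$

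As $\beta\ge1$, it follows that $EZ^2\lesssim\sigma(\sigma+\beta)$. The lemma follows from $P(Z>0)\ge(EZ)^2/EZ^2$. ∎

*Proof of Lemma 5:* Write $a_i=\langle\ell\alpha_i\rangle$. For almost every $\alpha$,

$$\#\{1\le\ell\le N:a_i\le x_i,\ i=1,2,3\}\lesssim Nx_1x_2x_3+N^{0.01},\qquad a_1a_2a_3\gtrsim\ell^{-1.01}. \tag{17}$$

The first bound follows from Schmidt's theorem [10]: for almost every $\alpha\in\mathbb R^3$, the number of $\ell\le N$ with $\ell\alpha$ in a box modulo one differs from $N$ times its volume by at most a fixed power of $\log N$, uniformly in the box, for large $N$. The second follows from the Borel–Cantelli lemma, since $\{a_1a_2a_3<x\}$ has measure $O(x\log^2(1/x))$ for small $x$. Fix such an $\alpha$.

*Step 1: Variances.* The three channels are independent. In a channel with frequency $\lambda$, associate with a combination $\sum_b\gamma_bv_{k_b}$ the step function

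$$c(t)=\sum_{b:\,k_b>t}\gamma_b\lambda^{k_b}.$$

The coefficient of that channel's input at time $t$ is $\operatorname{Im}(c(t)\lambda^{-t})/\operatorname{Im}\lambda$ in a real channel, and $c(t)\lambda^{-t-1}$ in the complex one. We have $(\operatorname{Im}c)^2+(\operatorname{Im}c\lambda^{-1})^2\gtrsim|c|^2$. Thus an interval of $N$ times on which $c(t)=c$ contributes $\gtrsim(N-1)|c|^2$ to the variance.

Applying this to $v_{j+\ell}-v_j$ gives

$$\sup_yP(|v_{j+\ell}-v_j-y|\le L)\lesssim g(j,\ell):=(\ell+ja_1^2)^{-1/2}(\ell+ja_2^2)^{-1/2}(\ell+ja_3^2)^{-1}. \tag{18}$$

The same bound holds conditionally on any inputs before time $j/2$.

*Step 2: Summation over lags.* We claim that, for $1\le N\le j$,

$$\sum_{\ell\le N}g(j,\ell)\lesssim j^{-1}(N/j)^{1/4}+j^{-1.1}. \tag{19}$$

For $\ell\le2j$, the second bound in (17) gives

$$g(j,\ell)\lesssim\min(\ell^{-2},j^{-3/2}\ell^{0.51})\lesssim j^{-1.19}. \tag{20}$$

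Consider a block $N\le\ell<2N$, and put $x_0=\sqrt{N/j}$. Round each $\max(a_i,x_0)$ up to $x_i\in\{x_0,2x_0,4x_0,\dots\}$. On the class with given $(x_1,x_2,x_3)$ we have $g\lesssim j^{-2}/(x_1x_2x_3^2)$.

Count each class by (17), using this bound with the main term and (20) with the error term. The block contributes

$$\lesssim Nj^{-2}x_0^{-1}\log^2(2/x_0)+j^{-1.18}\log^3(2j).$$

The first term is $O(j^{-1}(N/j)^{1/4})$. Summing over dyadic blocks proves (19).

Since $g\le\ell^{-2}$, we get $\sum_\ell g(j,\ell)\lesssim1/j$. Also $g(k-\ell,\ell)\asymp g(k,\ell)$ for $\ell<k$. This proves (12).

*Step 3: Second moments.* For $t\ge1$, put $J=2^t$ and $R=t^{1/6}$. Consider pairs $j<k$ with $J\le j<2J$. Call a pair *regular* if $J/R\le k-j\le JR$. Let $Z_t$ and $Z_t'$ count the regular and the irregular near returns. By (18) and (19),

$$EZ_t'\lesssim R^{-1/4},\qquad E[Z_t\mid u_i,\ i<J/2]\lesssim1. \tag{21}$$

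We show that $EZ_t^2\lesssim R^3$. Take distinct regular pairs $(j,k)$ and $(j',k')$, and put

$$\rho=\max\big(\operatorname{dist}(j',\{0,j,k,k'\}),\ \operatorname{dist}(k',\{0,j,k,j'\})\big)\ge1.$$

In any one channel, let $D=v_k-v_j$ and $D'=v_{k'}-v_{j'}$. Then $\operatorname{Var}(D'\mid D)=\min_\gamma\operatorname{Var}(D'-\gamma D)$, with $\gamma$ complex in the complex channel.

For every $\gamma$, the step function of $D'-\gamma D$ has a jump of modulus one and is constant for $\rho$ times on each side of that jump. By Step 1, $1+\operatorname{Var}(D'\mid D)\gtrsim\rho$. Given the first near return, the second therefore has probability $O(\rho^{-2})$. There are $O(J^2R)$ regular pairs, so those with $\rho\ge J/(4R)$ contribute $O(R^3)$ in total.

If $\rho<J/(4R)$, then $j'=j+a$ and $k'=k+b$ with $\rho=\max(|a|,|b|)$. In the complex channel, the step function takes the values

$$\lambda_3^k(\lambda_3^b-\gamma)\qquad\text{and}\qquad\lambda_3^k(\lambda_3^b-\gamma)-\lambda_3^j(\lambda_3^a-\gamma)$$

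on intervals of length at least $J/(2R)$. One of these values has modulus at least $|\lambda_3^a-\lambda_3^b|/3$. The conditional probability is thus

$$\lesssim\rho^{-1}\big(\rho+(J/R)\langle(a-b)\alpha_3\rangle^2\big)^{-1}.$$

Sum this over $N\le\rho<2N$, splitting at $\langle(a-b)\alpha_3\rangle=x:=(N/J)^{1/3}$. Each value of $a-b$ occurs $O(N)$ times. By (17), the sum is

$$\lesssim x+N^{-0.99}+\frac{NR}{Jx^2}\lesssim R(N/J)^{1/3}+N^{-0.99}.$$

The total over dyadic $N\le J$ is $O(R)$. With $EZ_t\lesssim1$, this proves $EZ_t^2\lesssim R^3=t^{1/2}$.

*Step 4: The almost sure bound.* The variable $Z_t$ depends only on inputs before time $3JR$. Put $\bar Z_t=Z_t-E[Z_t\mid u_i,\ i<J/2]$. For $t<t'\le T$, the variables $\bar Z_t$ and $\bar Z_{t'}$ are orthogonal once $2^{t'-t}\ge6T^{1/6}$. Hence

$$E\Big(\sum_{t\le T}\bar Z_t\Big)^2\lesssim T^{3/2}\log(2T).$$

Apply Chebyshev's inequality and the Borel–Cantelli lemma along $T=2^i$. With (21) and $Z_t\ge0$, they show that $\limsup_TT^{-1}\sum_{t\le T}Z_t$ is a.s. bounded by a nonrandom constant.

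By (21), $\sum_tEZ_t'/t<\infty$. Kronecker's lemma gives $\sum_{t\le T}Z_t'=o(T)$ a.s. The number of near returns with $j=1$ is a.s. finite by (12). Finally, $\#(\mathcal T\cap[1,k])$ is at most twice the number of near returns whose earlier time is at most $k$. This proves (13). ∎
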